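# Invariant Zeros Set the Optimal Learning Rate for Relative-Degree-One LPV Systems with Unknown Scheduling Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an experiment can shrink the set of models consistent with data from a linear parameter-varying (LPV) system whose scheduling signal is bounded but never measured. The set is measured modulo the directions in which this signal acts. We assume that the system starts at rest, that states are measured exactly, and that inputs are unconstrained. The map from the input to the scheduled channel is square with relative degree one. The scheduling signal may react to the state, but it does not see the current random draw of the experiment. Convergence can then be guaranteed if and only if every frozen system is controllable. The optimal rate is exponential if the smallest modulus of an invariant zero exceeds a certain capacity of the scheduling set. Below this threshold it is polynomial, and we determine the exponent. One randomized experiment, which does not use the system matrices, attains both regimes.

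## I. Introduction

A robust data-driven controller must work for every model that explains the data, so its performance depends on how small this set of models is. For LPV systems with an unmeasured scheduling signal, Xie, Berberich, Brändle and Allgöwer [1] characterized the set and built a min-max model predictive control (MPC) scheme on it. The scheme was extended to integral quadratic constraints in [2]. In [1], the uncertainty enters as $\Delta_tz_t$, where $\Delta_t$ is unknown and $z_t$ is measured, and samples with $z_t=0$ are excluded by assumption. Such samples are free of uncertainty, however, and samples with small $z_t$ are nearly so. This raises a question: *how much can an experiment learn by steering $z_t$ towards zero, when the scheduling signal works against it?*

Convergence rates for sets of consistent models are known for independent disturbances that approach the boundary of their range with positive probability [3], [4]. Removing the stochastic assumptions is named as a future direction in [4]. Experiment design has been studied for exact data [5] and for bounded additive errors [6], [7]. With additive errors, larger inputs improve the signal-to-noise ratio, whereas $\Delta_tz_t$ grows with the signals. Random inputs are known to help point estimators against arbitrary noise [8], and non-minimum-phase zeros are known to be comparatively easy to estimate [9]. To our knowledge, no earlier work gives the optimal rate for the set in [1].

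We find this rate for square systems of relative degree one that start at rest, with exact states and unconstrained inputs. The scheduling signal is only assumed to be bounded and not to anticipate the random draws. Let $\zeta$ be the smallest modulus of an invariant zero from $u$ to $z$. Suppose that all frozen systems are controllable, that $z$ is scalar, and that the scheduling signal moves $z_{t+1}/z_t$ by at most $s$. Modulo the directions in which this signal acts, the following holds after $T$ steps.

- If $\zeta<s$, no deterministic experiment can guarantee convergence.
- If $\zeta>s/2$, a randomized experiment converges exponentially.
- If $0<\zeta<s/2$, the optimal rate is $T^{-1/\theta+o(1)}$, where $\theta\in(0,1)$ solves
$$\Gamma(1+\tfrac\theta2)\,\Gamma(\tfrac{1-\theta}2)=\sqrt\pi\,(s/\zeta)^\theta .$$

The number $s/2$ is the logarithmic capacity of $[-s,s]$. Our theorems cover every dimension of $z$.

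Several ingredients have precedents. The experiment is a self-tuning regulator [10] with multiplicative dither, preceded by growing pulses as in [11]. Counting the mistakes of consistent models follows [12]. The lower bound uses a random recursion of Kesten's type [13]. Moment criteria for one-step gains also define the control capacity of [14], which concerns stabilization under a known noise law.

Section II states the problem. Section III introduces the capacities and proves the lower bounds. Section IV presents the experiment and proves matching upper bounds. Section V gives two examples, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_i$ for the unit vectors, and $\dagger$ for the pseudoinverse. A law is a probability measure. The letter $c$ denotes positive constants that may change between occurrences. They may depend on the plant and on fixed parameters, but never on $T$.

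## II. Problem Setup

We consider the system of [1] without feedthrough, started at rest:
$$x_{t+1}=A_sx_t+B_su_t+\Delta_tz_t,\qquad z_t=Cx_t,\qquad x_0=0. \tag{1}$$
Here $x_t\in\mathbb R^{n_x}$. The matrix $C$ is known, while $A_s$, $B_s$ and the scheduling signal $\Delta_t\in\Pi$ are unknown.

The quadratic matrix inequality in [1] describes a set $\{\Delta_0+L_1\Delta L_2:\|\Delta\|\le1\}$ with invertible $L_1,L_2$. We absorb $\Delta_0C$ into $A_s$, change coordinates in $x$ and $z$, and drop redundant components of $z$. Without loss of generality, therefore,
$$\Pi=\{\Delta:\|\Delta\|\le1\},$$
and $C$ has full row rank $r$. The size of the uncertainty is now carried by $C$. The consistent set of [1] is
$$\Sigma_T=\{(A,B):\|x_{t+1}-Ax_t-Bu_t\|\le\|z_t\|\ \text{ for }0\le t<T\}.$$

If $\Delta_t\equiv0$, then $\Sigma_T$ contains $(A_s+\Delta C,B_s)$ for every $\Delta\in\Pi$, whatever the input. No experiment can be sure to remove this ambiguity, so we measure what remains. Let the columns of $W$ be an orthonormal basis of $\ker C$, and define
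$$\mathcal E_T=\sup_{(A,B)\in\Sigma_T}\big\|\,[\,(A-A_s)W\quad B-B_s\,]\,\big\|.$$
This is the largest distance of a consistent model from the affine space $\{(A_s+\Delta C,B_s):\Delta\in\mathbb R^{n_x\times r}\}$.

An *experiment* computes $u_t$ from $x_0,\dots,x_t$ and from independent random draws made at times $0,\dots,t$. There are no input or state constraints.

**Assumption 1.** The input has dimension $r<n_x$, and $CB_s$ is invertible.

**Assumption 2.** The matrix $\Delta_t\in\Pi$ is chosen by a *scheduling rule*. The rule may use the plant, the experiment, $x_0,\dots,x_t$, the draws before time $t$, and randomness of its own. It does not see the draws at time $t$ or later.

Assumption 2 covers every exogenous sequence and every state-dependent signal $\Delta_t=\Delta(t,x_t)$.

**Assumption 3.** The frozen pair $(A_s+\Delta C,B_s)$ is controllable for every $\Delta\in\Pi$.

Let $n=n_x-r$, and define $N$ by $NW=I$ and $NB_s=0$. With $\eta_t=Nx_t$, we have $x_t=W\eta_t+B_s(CB_s)^{-1}z_t$ and
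$$\eta_{t+1}=A_0\eta_t+(B_0+N\Delta_t)z_t, \tag{2}$$
where $A_0=NA_sW$ and $B_0=NA_sB_s(CB_s)^{-1}$. The eigenvalues of $A_0$ are the invariant zeros of $(A_s,B_s,C)$, and $\zeta$ denotes their smallest modulus.

A left vector annihilating $B_s$ has the form $\psi^*N$. The Hautus test therefore shows that $(A_s+\Delta C,B_s)$ is controllable if and only if $(A_0,B_0+N\Delta)$ is.

A sample is informative when $\|\eta_t\|/\|z_t\|$ is large. The experiment must thus make $z_t$ decay faster than the zero dynamics (2), while the scheduling signal resists this decay.

## III. Limits of the Data-Driven System Characterization

### A. Capacities of the scheduling set

In one step, the scheduling signal can move $z_{t+1}/\|z_t\|$ by any element of the ellipsoid
$$K=\{Cw:\|w\|\le1\}\subset\mathbb R^r .$$
Its longest semi-axis is $s=\|C\|$. For $0<\theta<r$ and a law $\nu$ on $K$, define
$$U^\nu_\theta(y)=\int\|y-\delta\|^{-\theta}\,d\nu(\delta),\qquad \mathrm{cap}_\theta=\Big(\min_\nu\sup_{y\in\mathbb R^r}U_\theta^\nu(y)\Big)^{-1/\theta}.$$
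This is a Chebyshev-type variant of the Riesz capacity [15], normalized as in [16].

The minimum exists by weak lower semicontinuity. The supremum may be restricted to $K$, since projecting $y$ onto $K$ increases no distance to $K$. Taking $\nu$ uniform gives $\mathrm{cap}_\theta>0$, and taking $y=0$ gives $\mathrm{cap}_\theta\le s$. By Jensen's inequality, $\mathrm{cap}_\theta$ is nonincreasing in $\theta$. We set $\mathrm{cap}_0=\lim_{\theta\downarrow0}\mathrm{cap}_\theta$ and, if $\zeta<\mathrm{cap}_0$,
$$\theta^\star=\sup\{\theta\in(0,r):\mathrm{cap}_\theta>\zeta\}.$$

The first lemma collects the properties that we need. Part (i) adapts an argument from [16].

**Lemma 1.**

(i) If $0<\theta<\theta'<r$ and $\mathrm{cap}_\theta<s$, then $\mathrm{cap}_{\theta'}<\mathrm{cap}_\theta$.

(ii) $\mathrm{cap}_\theta\to0$ as $\theta\uparrow r$. Hence $\theta^\star<r$ if $\zeta>0$.

(iii) Let $K$ be a ball, as it always is for $r=1$. Then $\mathrm{cap}_\theta=s$ for $0<\theta\le r-2$, and
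$$\mathrm{cap}_\theta=s\left(\frac{\Gamma(r/2)}{\Gamma(1+\theta/2)\,\Gamma((r-\theta)/2)}\right)^{1/\theta}\quad\text{for }\max\{0,r-2\}<\theta<r. \tag{3}$$
In particular, $\mathrm{cap}_0=s/2$ for $r=1$, and $\mathrm{cap}_0=s$ for $r\ge2$.

*Proof.* (i) Suppose that both capacities equal $q<s$. By convexity, there is a minimizer $\nu$ for $\theta'$ that is invariant under $\delta\mapsto-\delta$. Jensen's inequality gives $U_\theta^\nu\le q^{-\theta}$. The function $U^\nu_\theta$ is continuous, because the bound on $U^\nu_{\theta'}$ gives uniform integrability.

If $U_\theta^\nu(y)=q^{-\theta}$, then $\|y-\delta\|=q$ for $\nu$-almost every $\delta$. By symmetry also $\|y+\delta\|=q$, so $\|\delta\|^2=q^2-\|y\|^2$. Since $U_\theta^\nu(0)\le q^{-\theta}$, this forces $y=0$.

Now let $\nu'$ be uniform on $\{\delta\in K:\|\delta\|>q\}$. Its potential is continuous and smaller than $q^{-\theta}$ near $0$. Mixing a small amount of $\nu'$ into $\nu$ gives a potential below $q^{-\theta}$ on all of the compact set $K$. This contradicts $\mathrm{cap}_\theta=q$.

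(ii) The average of $U_\theta^\nu$ over the ball of radius $2s$ is at least $c^{-1}\int_{\|y\|\le s}\|y\|^{-\theta}dy$, which tends to infinity.

(iii) For $\max\{0,r-2\}<\theta<r$, the law $\nu_0$ with density proportional to $(s^2-\|y\|^2)^{(\theta-r)/2}$ has constant potential on $K$ [17, p. 163]. It is a minimizer, because every $\nu$ satisfies
$$\sup U^\nu_\theta\ge\int U^\nu_\theta\, d\nu_0=\int U^{\nu_0}_\theta\, d\nu .$$
Evaluating the beta integral $U_\theta^{\nu_0}(0)$ gives (3). The other claims follow from monotonicity and from the limit of (3) as $\theta\downarrow\max\{0,r-2\}$. ∎

The law $\nu$ will be the strategy of the scheduling signal. The next lemma supplies the opposing strategy.

Call a law *regular* if it is supported on $\{\|y\|\le4s\}$ and has a density that is bounded above and away from zero there. Fix a countable family $\mathcal D$ of regular laws that is weakly dense among all laws on this ball. Put $\phi_\theta(a)=(a^\theta-1)/\theta$ and $\phi_0=\log$.

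**Lemma 2.** Let $0\le\theta<r$ and $q>\mathrm{cap}_\theta$. Then there are $\mu\in\mathcal D$ and $\gamma\in(0,s)$ such that
$$\min_{\delta\in K}\int\phi_\theta\Big(\frac{q}{\|y-\delta\|+\gamma}\Big)\,d\mu(y)>0. \tag{4}$$

*Proof.* The kernel is continuous, so by density it suffices to find any law $\mu$ on $K$. Suppose that none exists for any $\gamma$. The minimax theorem then gives laws $\nu_\gamma$ on $K$ whose integral of the kernel over $\delta$ is nonpositive for all $y\in K$.

The kernel increases as $\gamma\downarrow0$. By monotone convergence, a weak limit point $\nu$ satisfies
$$\int\phi_\theta(q/\|y-\delta\|)\,d\nu(\delta)\le0$$
for all $y\in K$, and hence for all $y$. For $\theta>0$ this gives $\mathrm{cap}_\theta\ge q$, a contradiction.

For $\theta=0$, let $\tilde\delta=(1-\kappa)\delta+\kappa\delta'$, where $\delta\sim\nu$ and $\delta'$ is independent and uniform on $K$. Then $\tilde\delta$ has a bounded density on $K$, and $\mathbb E\log\|y-\tilde\delta\|\ge\log((1-\kappa)q)$. Taylor expansion gives, uniformly in $y\in K$ as $\theta'\downarrow0$,
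$$\mathbb E\|y-\tilde\delta\|^{-\theta'}\le1-\theta'\log((1-\kappa)q)+O(\theta'^2).$$
Thus $\mathrm{cap}_0\ge(1-\kappa)q$ for every $\kappa\in(0,1)$, again a contradiction. ∎

### B. Lower bounds

The following bounds hold even for experiments that are designed with knowledge of the plant.

**Theorem 1.** Suppose that Assumption 1 holds.

(a) If Assumption 3 fails, some constant scheduling signal gives $\mathcal E_T=\infty$ for every experiment and every $T$.

(b) If $\zeta<s$, there is a $c$ such that every deterministic experiment, of any length, admits a scheduling sequence with $\mathcal E_T\ge1/c$.

(c) If $0<\theta<r$ and $\zeta<\mathrm{cap}_\theta$, there are a constant $c$ and a rule satisfying Assumption 2 such that
$$\mathbb P(\mathcal E_T\le\varepsilon)\le c\,T\varepsilon^\theta$$
for every experiment, every $T$ and every $\varepsilon>0$. For $r=1$, the rule can be an i.i.d. sequence.

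*Proof.* (a) Choose $\Delta\in\Pi$ such that $(A_0,B_0+N\Delta)$ is uncontrollable. By (2), some $g\ne0$ satisfies $g^\top\eta_t=0$ for all $t$. Hence $(A_s+\tau\mathbf e_1g^\top N,B_s)\in\Sigma_T$ for all $\tau$.

For (b) and (c), let $\psi$ be a left eigenvector of $A_0$ for an eigenvalue of modulus $\zeta$, scaled so that $g=\mathrm{Re}\,\psi\neq0$. Put $R_t=|\psi^*\eta_t|/\|z_t\|$, with $0/0=0$.

Suppose that $\|\Delta_t\|\le1-\kappa$ for all $t$. Then $(A_s+\tau\mathbf e_1g^\top N,B_s)\in\Sigma_T$ whenever $|\tau|\max_{t<T}R_t\le\kappa$. Therefore
$$\mathcal E_T\ge\frac{\kappa\|g\|}{\max_{t<T}R_t}. \tag{5}$$

Given $\delta_t\in K$, choose $\Delta_t=(1-\kappa)C^\dagger\delta_tz_t^\top/\|z_t\|$, and $\Delta_t=0$ if $z_t=0$. Then
$$z_{t+1}=C(A_sx_t+B_su_t)+(1-\kappa)\|z_t\|\delta_t .$$
For both choices of $\delta_t$ below, $z_t\ne0$ implies $z_{t+1}\ne0$ almost surely. Up to and including the first time at which $z_t\neq0$, we have $\eta_t=0$ and $R_t=0$. From then on, (2) gives
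$$R_{t+1}\le(\zeta R_t+c)\,\|z_t\|/\|z_{t+1}\|. \tag{6}$$

(b) Take $\kappa$ with $(1-\kappa)s>\zeta$. Since the experiment is deterministic, we can choose $\|\delta_t\|=s$ with $\delta_t^\top C(A_sx_t+B_su_t)\ge0$. Then $\|z_{t+1}\|\ge(1-\kappa)s\|z_t\|$. By (6), $R_t$ is bounded, and (5) gives the claim.

(c) Take $\kappa$ with $q=(1-\kappa)\mathrm{cap}_\theta>\zeta$, and draw the $\delta_t$ independently from a minimizing law $\nu$. The input $u_t$ is independent of $\delta_t$. Hence the conditional expectation of $(\|z_t\|/\|z_{t+1}\|)^\theta$, given the past and $u_t$, is at most $q^{-\theta}$.

Fix $\zeta_1\in(\zeta,q)$. Since $(\zeta R+c)^\theta\le\zeta_1^\theta R^\theta+c'$ for all $R\ge0$, (6) yields
$$\mathbb ER_{t+1}^\theta\le(\zeta_1/q)^\theta\,\mathbb ER_t^\theta+c .$$
Thus $\mathbb ER_t^\theta$ is bounded. Markov's inequality, a union bound and (5) give the claim. For $r=1$, the same proof applies to $\Delta_t=(1-\kappa)C^\dagger\delta_t$. ∎

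**Remark 1.** For $r=1$, the rate in (c) limits every estimator, not only $\Sigma_T$. Add to $\Delta_t$ an independent vector that is uniform on the ball of radius $\kappa$. Conditioning on this vector shows that $\mathbb ER_t^\theta$ remains bounded. Replacing $A_s$ by $A_s+\varepsilon\mathbf e_1g^\top N$ changes the conditional law of $x_{t+1}$ by at most $\min\{1,c\varepsilon R_t\}\le(c\varepsilon R_t)^\theta$ in total variation. The laws of the data under the two plants thus differ by at most $cT\varepsilon^\theta$.

**Remark 2.** Let $A_s$ be Schur and $\Delta_t\equiv0$, and let the inputs be i.i.d. with a bounded density of compact support. Then $\eta_t$ is bounded, and $\mathbb P(\|z_t\|\le\varepsilon)\le c\varepsilon^r$ for $t\ge1$. By (5), $\mathbb P(\mathcal E_T\le\varepsilon)\le cT\varepsilon^r$. Such inputs cannot beat the rate $T^{-1/r}$.

## IV. Randomized Experiment Design for LPV Systems

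Section IV-A describes the experiment and establishes its basic properties. Section IV-B shows that it matches Theorem 1.

### A. The experiment

The experiment uses a consistent model to aim $z_{t+1}$ at the random point $\|z_t\|y_t$, with $y_t$ drawn from a law as in Lemma 2. It restarts periodically by exciting $z$ at the scale of the whole state. The right law and episode length depend on the plant, so it tries a list of them.

**Algorithm 1** (experiment of length $T$).

1. For $i=1,\dots,r$, apply $u_{2i-2}=(1+e^T\|x_{2i-2}\|)\mathbf e_i$ and $u_{2i-1}=0$.
2. Enumerate the pairs $(\mu,j)$ with $\mu\in\mathcal D$ and $j\in\{1,2,\dots,\infty\}$. Give the $i$th pair a *block* of $T_i=\lfloor2^{-i}(T-2r)\rfloor$ consecutive steps.
   - If $j<\infty$, the block contains $j$ *episodes* of $k=\lfloor T_i/j\rfloor$ steps.
   - If $j=\infty$, it contains as many episodes of $k=\lceil\log^2T\rceil$ steps as fit.
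   - Apply $u_t=0$ in all leftover steps.
3. At each step $t$ of an episode, let $(\hat A_t,\hat B_t)$ be the element of $\Sigma_t$ of least Frobenius norm. Draw $y_t\sim\mu$ and apply
$$u_t=(C\hat B_t)^{\dagger}(\rho_ty_t-C\hat A_tx_t).$$
Here $\rho_t=1+\|x_t\|$ at the first step of the episode, and $\rho_t=\|z_t\|$ at the other steps, which we call *inner* steps.

Throughout this section, Assumptions 1–3 hold and $T$ is sufficiently large. Constants do not depend on the scheduling rule. Write $v_t=(x_t,u_t)$ and $\hat\Theta_t=[\hat A_t\ \hat B_t]$, and define
$$J=\begin{bmatrix}W\\-(CB_s)^{-1}CA_sW\end{bmatrix},\qquad \mathcal M_t=\{m:|m^\top v_i|\le\|z_i\|\ \text{ for }0\le i<t\}.$$
Solving the equation for $z_{t+1}$ for $u_t$ gives
$$\|v_t-J\eta_t\|\le c(\|z_t\|+\|z_{t+1}\|). \tag{7}$$

The initial pulses reduce the problem to bounding $J^\top m$.

**Lemma 3.** For $t\ge2r$ and $m\in\mathcal M_t$, we have $\|m\|\le c(1+\|J^\top m\|)$. Moreover, $\|\hat B_t-B_s\|\le ce^{-T}$, and
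$$\mathcal E_T\le c\Big(e^{-T}+\sup_{m\in\mathcal M_T}\|J^\top m\|\Big). \tag{8}$$

*Proof.* Write $m=(m_x,m_u)$. The samples at times $2i-2$ give $\|m_u\|\le ce^{-T}(1+\|m\|)$. We have $x_{2i-1}/\|u_{2i-2}\|=B_s\mathbf e_i+O(e^{-T})$, so the samples at times $2i-1$ give $\|B_s^\top m_x\|\le c(1+e^{-T}\|m\|)$. Also, $\|W^\top m_x\|\le\|J^\top m\|+c\|m_u\|$.

Since $[W\ B_s]$ is invertible, these bounds imply the first claim. They then give
$$\|W^\top m_x\|+\|m_u\|\le c(e^{-T}+\|J^\top m\|).$$
For $(A,B)\in\Sigma_t$ and a unit vector $a$, we have $\frac12[A-A_s\ \ B-B_s]^\top a\in\mathcal M_t$. This proves (8). It also proves the bound on $\hat B_t$, because $\|\hat\Theta_t\|_F\le\|[A_s\ B_s]\|_F$. ∎

Next, we treat all directions of the zero dynamics at once, allowing repeated zeros. For a unit vector $g\in\mathbb R^n$, let $O_g$ be the matrix with rows $g^\top A_0^i$, $0\le i<n$.

**Lemma 4.** Let $0<q<\zeta$ or $q=0$. There are a norm $\|\cdot\|_*$ and constants $R_0\ge1$ and $a\in(0,s)$ such that, for every unit vector $g$, the seminorm $p_g(\eta)=\|O_g\eta\|_*$ has the following properties.

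(i) If $p_g(\eta_t)\ge R_0\|z_t\|$, then $p_g(\eta_{t+1})\ge q\,p_g(\eta_t)$.

(ii) $p_g(\eta_t)\le c\sum_{i=0}^{n-1}(|g^\top\eta_{t+i}|+\|z_{t+i}\|)$.

(iii) For every $\eta$, the points $z$ with $\|z\|\le s$ and
$$p_g(A_0\eta+(B_0+N\Delta)z)\ge a\|z\|\quad\text{for all }\Delta\in\Pi$$
form a set of volume at least $a$.

*Proof.* Part (i) is trivial for $q=0$, and then any norm will do. Otherwise, fix $q_1\in(q,\zeta)$. By the Cayley–Hamilton theorem, $O_gA_0=\bar AO_g$, where $\bar A$ is the companion matrix of $A_0$. Choose the norm so that $\|\bar Aw\|_*\ge q_1\|w\|_*$ for all $w$. Then (2) gives $p_g(\eta_{t+1})\ge q_1p_g(\eta_t)-c\|z_t\|$, which proves (i). Iterating (2) proves (ii).

For (iii), suppose that $\|f^\top O_gB_0\|\le\|f^\top O_gN\|$ for all $f$. Douglas' factorization lemma [18] states that $XX^\top\preceq YY^\top$ implies $X=-Y\Delta$ for some $\|\Delta\|\le1$. It yields $O_g(B_0+N\Delta)=0$ for some $\Delta\in\Pi$, contrary to Assumption 3.

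By compactness, there is therefore an $a_0>0$ such that every unit vector $g$ admits a unit vector $f$ with
$$\|f^\top O_gB_0\|-\|f^\top O_gN\|\ge a_0 .$$
Choose the sign of $f$ so that $f^\top O_gA_0\eta\ge0$. For all $z$ in a cone of fixed aperture around $B_0^\top O_g^\top f$ and all $\Delta\in\Pi$, we then have
$$f^\top O_g(A_0\eta+(B_0+N\Delta)z)\ge a_0\|z\|/2 .$$
Equivalence of norms completes the proof. ∎

We will count prediction errors by the growth of a convex body.

**Lemma 5.** Let $\mathcal B\subset\mathbb R^d$ be a symmetric convex body, and let $w$ have norm at least $h>1$ in the norm with unit ball $\mathcal B$. Then
$$\frac{\mathrm{vol}\,\mathrm{conv}(\mathcal B\cup\{\pm w\})}{\mathrm{vol}\,\mathcal B}\ge\max\Big\{1+\Big(\frac{h-1}{h+1}\Big)^d,\ 2^{-d}h\Big\}.$$

*Proof.* For $\lambda=(h-1)/(h+1)$, the hull contains $\lambda\mathcal B+(1-\lambda)w$, which misses the interior of $\mathcal B$. It also contains the sets $\frac12\mathcal B+(i/h-\frac12)w$ for $0\le i\le\lfloor h\rfloor$, whose interiors are disjoint. ∎

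### B. Convergence guarantees

Fix a block with law $\mu$ and episode length $k\ge\log T$. Fix also $q$ as in Lemma 4, a tolerance $\gamma\in(0,s)$, and a target accuracy $\varepsilon\in(0,1]$. Constants may depend on $\mu$, $q$ and $\gamma$, but not on $k$, $\varepsilon$, or the position of the block.

Let $\mathcal F_t$ contain the history up to and including $x_t$ and $\Delta_t$. By Assumption 2, $y_t$ is independent of $\mathcal F_t$. In every step of an episode,
$$z_{t+1}=\rho_t(H_ty_t-w_t),\qquad H_t=CB_s(C\hat B_t)^{-1}, \tag{9}$$
with an $\mathcal F_t$-measurable vector $w_t$. By Lemma 3, $\|H_t-I\|\le\gamma/(16s)$. Hence $H_ty_t-w_t$ has a conditional density bounded by $c$, and $z_{t+1}\ne0$ almost surely.

At an inner step, let $\delta_t$ be the projection of $w_t$ onto $K$, and let $\sigma_t=\|w_t-\delta_t\|$. Define the $\mathcal F_t$-measurable *loss*
$$\ell_t=\begin{cases}0,&\sigma_t\le\gamma/2,\\ 1+\log(2\sigma_t/\gamma),&\sigma_t>\gamma/2.\end{cases}$$
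It records how far the model error exceeds what the scheduling signal could explain. From (9),
$$\|z_{t+1}\|\le e^{\ell_t}(\|y_t-\delta_t\|+\gamma)\|z_t\|. \tag{10}$$

An episode starting at $t_0$ is *active* if some $m\in\mathcal M_{t_0}$ satisfies $\|J^\top m\|=\varepsilon$. In that case, take the lexicographically first such $m$ and put $g=J^\top m/\varepsilon$. Otherwise, put $g=\mathbf e_1$. The sets $\mathcal M_t$ are convex, nested and contain $0$. By (8),
$$\text{if some episode is inactive, then }\mathcal E_T\le c(e^{-T}+\varepsilon). \tag{11}$$

Within an episode, let $R_t=p_g(\eta_t)/\|z_t\|$. If $q>0$, Lemma 4(i) and (10) show that, at inner steps with $R_t\ge R_0$,
$$R_{t+1}\ge e^{\xi_t-\ell_t}R_t,\qquad\text{where }\ \xi_t=\log\frac{q}{\|y_t-\delta_t\|+\gamma}. \tag{12}$$

Finally, let $d=2n_x+r$. Let $\mathcal B_t\subset\mathbb R^d$ be the convex hull of a small ball around $0$ and the points $\pm(v_i,x_{i+1})/\|z_i\|$, over the inner steps $i<t$ of the block. We fix the radius of the ball so that the maps $(v,x)\mapsto x-\hat\Theta_tv$ and $(v,x)\mapsto m^\top v$ are bounded by one on it. This is possible because $\hat\Theta_t$ is bounded and, by Lemma 3, so is $m$. Let $V$ denote the increase of $\log\mathrm{vol}\,\mathcal B_t$ during an episode.

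The next lemma shows that losses and large values of $R_t$ both draw on a limited budget.

**Lemma 6.**

(i) With probability at least $1-1/T$, the sum of $V$ over all episodes of the block is at most $ck$.

(ii) In every episode, $\sum_t\ell_t\le cV$.

(iii) In an active episode, $\log(\varepsilon R_t)\le c(1+V)$ for $t_0<t\le t_0+k-n$.

*Proof.* (i) Let $Q_t=\max\{1,\|x_t\|/\rho_t\}$. Then $\|v_t\|+\|x_{t+1}\|\le c\rho_tQ_t$, and $Q_t=1$ at the start of each episode. If $t+1$ is an inner step, (9) gives
$$Q_{t+1}\le\max\{1,\ cQ_t/\|H_ty_t-w_t\|\}.$$
The bounded density implies $\mathbb E[Q_{t+1}^{1/2}\mid\mathcal F_t]\le cQ_t^{1/2}$, so $\mathbb EQ_t^{1/2}\le c^k$. By Markov's inequality and a union bound, all $Q_t$ are at most $(T^2c^k)^2$ with probability at least $1-1/T$. Since $k\ge\log T$, the body then stays in a ball of radius $e^{ck}$.

(ii) Let $h_t=\|x_{t+1}-\hat\Theta_tv_t\|/\|z_t\|$. Since $\hat\Theta_t$ is consistent with all earlier samples, the map $(v,x)\mapsto x-\hat\Theta_tv$ is bounded by one on $\mathcal B_t$. The new point therefore has $\mathcal B_t$-norm at least $h_t$.

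From $C\hat\Theta_tv_t=\rho_ty_t$ and (9), we obtain
$$w_t=(H_t-I)y_t-C(x_{t+1}-\hat\Theta_tv_t)/\|z_t\|,$$
so $\sigma_t\le\gamma/4+s\max\{h_t-1,0\}$. If $\ell_t>0$, it follows that $h_t>1+\gamma/(4s)$ and $\ell_t\le c(1+\log h_t)$. By Lemma 5, the log-volume then grows by at least $(1+\log h_t)/c$ in this step.

(iii) The map $(v,x)\mapsto m^\top v$ is bounded by one on $\mathcal B_{t_0}$. Lemma 5 gives $|m^\top v_t|\le2^de^V\|z_t\|$ at all inner steps of the episode. With (7), this yields
$$\varepsilon|g^\top\eta_t|\le ce^V(\|z_t\|+\|z_{t+1}\|).$$
By Lemma 4(ii), $\varepsilon p_g(\eta_t)\le ce^V\sum_{i=0}^n\|z_{t+i}\|$. By (10) and part (ii), this sum is at most $ce^{cV}\|z_t\|$. ∎

The recursion (12) applies only when $R_t\ge R_0$. The following lemma shows that the scheduling signal cannot keep $R_t$ below this level without causing losses.

**Lemma 7.** For consecutive inner steps $t,t+1$ and every $\bar R\ge1$,
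$$\mathbb P(\ell_t+\ell_{t+1}\ge1\ \text{ or }\ R_{t+2}\ge\bar R\mid\mathcal F_t)\ge\bar R^{-r}/c .$$

*Proof.* We may assume that $\ell_t=0$. Then $\|w_t\|\le3s/2$. Since $\mu$ is regular, $z_{t+1}/\|z_t\|$ has conditional density at least $1/c$ on the ball of radius $s$.

By (2), $\eta_{t+1}$ is $\mathcal F_t$-measurable. Apply Lemma 4(iii) with $\eta=\eta_{t+1}/\|z_t\|$. With probability at least $1/c$, we get $p_g(\eta_{t+2})\ge a\|z_{t+1}\|$, whichever $\Delta_{t+1}$ is chosen.

If also $\ell_{t+1}=0$, the same density bound holds at the next step. It gives $\|z_{t+2}\|\le(a/\bar R)\|z_{t+1}\|$ with conditional probability at least $\bar R^{-r}/c$. ∎

We can now prove the main result.

**Theorem 2.** Suppose that Assumptions 1–3 hold. Algorithm 1, which depends only on $C$ and $T$, has the following properties as $T\to\infty$, uniformly over all scheduling rules.

(a) If $\zeta>\mathrm{cap}_0$, there is a plant-dependent $b>0$ such that $\mathbb P(\mathcal E_T\le e^{-bT})\to1$.

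(b) $\mathbb P(\mathcal E_T\le T^{-1/\theta})\to1$ for every $\theta>r$. If $\zeta<\mathrm{cap}_0$, this holds for every $\theta>\theta^\star$.

*Proof.* (a) Choose $q\in(\mathrm{cap}_0,\zeta)$, and take $\mu,\gamma$ from Lemma 2 with $\theta=0$. The variables $\xi_t$ are bounded and have conditional mean at least $1/c$. Hence $\mathbb E[e^{-\alpha\xi_t}\mid\mathcal F_t]\le\lambda$ for some $\alpha>0$ and $\lambda<1$.

Within an episode, put
$$Y_t=\max\{0,\log(R_t/R_0)\}+\sum_{t_0<i<t}\ell_i\ \ge0 .$$
If $R_t>R_0$, then $Y_{t+1}\ge Y_t+\xi_t$ by (12). If $R_t\le R_0$, then $Y_{t+1},Y_{t+2}\ge Y_t$, and Lemma 7 with $\bar R=eR_0$ gives $Y_{t+2}\ge Y_t+1$ with probability at least $1/c$. Therefore $e^{-\alpha Y_t}$ is a supermartingale, and
$$\mathbb E[e^{-\alpha Y_{t+2}}\mid\mathcal F_t]\le\lambda'e^{-\alpha Y_t}$$
for some $\lambda'<1$. By Markov's inequality, there is a $b_1>0$, independent of $k$, such that $Y_{t_0+k-n}\ge2b_1k$ with probability at least $1-e^{-k/c}$.

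Take $\varepsilon=e^{-b_1k}$. In an active episode, Lemma 6(ii) and (iii) give
$$Y_{t_0+k-n}\le b_1k+c(1+V).$$
Together, the two bounds imply $V\ge k/c$. On the event in Lemma 6(i), this can happen in at most $j_0$ episodes, where $j_0$ does not depend on $k$ or on the block.

Now consider the block $(\mu,j_0+1)$. With probability tending to one, one of its episodes is inactive. Its episode length is proportional to $T$, so (11) proves (a).

(b) We use a block with $j=\infty$, so that $k=\lceil\log^2T\rceil$. We will choose $\theta_1<\theta$ below. Fix $\theta_2\in(\theta_1,\theta)$, and put $\varepsilon=T^{-1/\theta_2}$ and $\bar R=c_1/\varepsilon$.

Call an episode *successful* if it has a positive loss or if $R_t\ge\bar R$ for some $t_0<t\le t_0+k-n$. By Lemma 6, we can fix $c_1\ge1$ so that every active successful episode has $V\ge1/c$. We claim that
$$\mathbb P(\text{the episode is successful}\mid\mathcal F_{t_0})\ge\varepsilon^{\theta_1}/c. \tag{13}$$

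If $\theta>r$, take $\theta_1=r$, $q=0$, $\gamma=s/2$ and any $\mu\in\mathcal D$. Then (13) follows from Lemma 7.

Otherwise $\zeta<\mathrm{cap}_0$ and $\theta^\star<\theta\le r$. Choose $\theta^\star<\theta_0<\theta_1<\theta$. Since $\mathrm{cap}_{\theta_0}\le\zeta<s$, Lemma 1(i) gives $\mathrm{cap}_{\theta_1}<\zeta$. Choose $q$ between these two numbers, and take $\mu,\gamma$ from Lemma 2 with exponent $\theta_1$. Then $\mathbb E[e^{\theta_1\xi_t}\mid\mathcal F_t]\ge\lambda$ for some $\lambda>1$.

Let $t_1=t_0+3$. By Lemma 7, with probability at least $1/c$, either a positive loss has occurred before $t_1$ or $R_{t_1}\ge eR_0$. Put $S_i=\xi_{t_1}+\dots+\xi_{t_1+i-1}$. Let $\tau$ be the first $i$ with $S_i\notin(-1,\log\bar R)$, capped at $k-n-3$.

The process $\lambda^{-i}e^{\theta_1S_i}$ is a submartingale, and the increments of $S_i$ are bounded. Optional stopping gives
$$1\le e^{-\theta_1}+\lambda^{-(k-n-3)}\bar R^{\theta_1}+c\,\bar R^{\theta_1}\,\mathbb P(S_\tau\ge\log\bar R\mid\mathcal F_{t_1}).$$
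The middle term tends to zero, because $k\ge\log^2T$. The probability is thus at least $\bar R^{-\theta_1}/c$.

If $R_{t_1}\ge eR_0$ and no loss occurs, induction with (12) gives $R_{t_1+i}\ge eR_0e^{S_i}$ for $i\le\tau$. On the event $S_\tau\ge\log\bar R$, the episode is then successful. This proves (13).

The block has at least $T/(ck)$ episodes. By (13), the number of successful ones stochastically dominates a binomial variable with mean at least $T^{1-\theta_1/\theta_2}/(ck)$. With probability tending to one, it therefore exceeds any fixed multiple of $k$. On the event in Lemma 6(i), at most $ck$ episodes are both active and successful. Hence some episode is inactive, and (11) gives $\mathcal E_T\le cT^{-1/\theta_2}\le T^{-1/\theta}$. ∎

Together, the two theorems determine the optimal rate.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold. Convergence $\mathcal E_T\to0$ in probability can be guaranteed for all scheduling rules if and only if Assumption 3 holds. In that case:

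- if $\zeta>\mathrm{cap}_0$, an exponential rate can be guaranteed;
- if $\zeta<\mathrm{cap}_0$, the rate $T^{-1/\theta}$ can be guaranteed for every $\theta>\theta^\star$ and for no $\theta\in(0,\theta^\star)$.

*Proof.* Only the last claim does not follow directly from Theorems 1(a) and 2. For $\theta<\theta'<\theta^\star$, Theorem 1(c) gives a rule with $\mathbb P(\mathcal E_T\le T^{-1/\theta})\le cT^{1-\theta'/\theta}\to0$ for every experiment. ∎

**Remark 3.** The nature of the transition depends on the dimension. Let $K$ be a ball, and let $\zeta\uparrow\mathrm{cap}_0$. For $r\le2$, (3) shows that the exponent $1/\theta^\star$ tends to infinity. For $r\ge3$, it tends to $1/(r-2)$, so the optimal rate jumps from a fixed power of $T$ to an exponential.

**Remark 4.** For $r=1$, a small $\mathcal E_T$ has a direct meaning for min-max MPC. The sample $(x_1,u_1)=(B_s,0)$ gives $\|(A-A_s)B_s\|\le2|CB_s|$ on $\Sigma_T$. Hence, for $(A,B)\in\Sigma_T$ and $\Delta\in\Pi$,
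$$[A+\Delta C\ \ B]=[A_s+\Delta'C\ \ B_s]+O(\mathcal E_T)\quad\text{with }\|\Delta'\|\le3 .$$
Suppose that a gain and a quadratic cost bound satisfy the strict Lyapunov inequality of [1] for the true plant and the set $3\Pi$. By compactness, they then satisfy it on all of $\Sigma_T\times\Pi$ once $\mathcal E_T$ falls below a plant-dependent threshold. This concerns the inequality itself. The semidefinite program in [1] is only a sufficient test for it.

## V. Examples

We first consider the angular positioning system simulated in [1]. After normalization, $C=[0\ \ s]$ with $s\le0.005$, and $B_s=[0\ \ 0.0787]^\top$. The first row of $A_s$ is $[1\ \ 0.1]$. The only invariant zero is $1$, and Assumption 3 holds because $s<0.1$. By Theorem 2(a), $\mathcal E_T$ can be made exponentially small in $T$ for every friction range considered there.

To display both regimes, consider
$$A_s=\begin{bmatrix}a&2\\0&0\end{bmatrix},\qquad B_s=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[0\ \ 1],\qquad|a|<1 .$$
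Assumptions 1 and 3 hold, with $s=1$ and $\zeta=|a|$. For every such $a$, deterministic experiments can be prevented from converging, and the i.i.d. inputs of Remark 2 cannot beat $T^{-1}$. Evaluating (3) gives the following optimal rates, where the powers hold up to a factor $T^{o(1)}$.

| $\zeta$ | $0$ | $\approx0.213$ | $\approx0.291$ | $\approx0.397$ | above $0.5$ |
|---|---|---|---|---|---|
| Optimal rate | $T^{-1}$ | $T^{-3/2}$ | $T^{-2}$ | $T^{-4}$ | exponential |

## VI. Conclusion

For square LPV systems of relative degree one with an unmeasured, non-anticipating scheduling signal, we determined how fast the consistent set can be shrunk modulo the scheduled directions. Frozen controllability decides whether convergence can be guaranteed. The smallest invariant zero, compared with the capacities of the scheduling set, decides the rate.

We have not determined the best exponential constant or the optimal rate at $\zeta=\mathrm{cap}_0$. Nonsquare systems and higher relative degrees are not covered. Algorithm 1 relies on exact states and signals of very large dynamic range, so it establishes what is possible in the model of [1] and is not yet a practical procedure. The effect of additive noise and amplitude constraints remains open.

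## References

[1] Y. Xie, J. Berberich, F. Brändle, F. Allgöwer, "Data-driven min-max MPC for LPV systems with unknown scheduling signal," arXiv:2411.05624, 2024.

[2] Y. Xie, J. Berberich, F. Allgöwer, "Data-driven min-max MPC with integral quadratic constraints," arXiv:2606.01194, 2026.

[3] E.-W. Bai, H. Cho, R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, 1998.

[4] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *Proc. ICML*, 2024.

[5] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, 2022.

[6] A. Shakouri, H. J. van Waarde, M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

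[7] A. Peregudin, N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[8] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[9] J. Mårtensson, H. Hjalmarsson, "Variance-error quantification for identified poles and zeros," *Automatica*, vol. 45, 2009.

[10] K. J. Åström, B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[11] X. Chen, U. Ghai, E. Hazan, A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

[12] D. Ho, H. M. Le, J. C. Doyle, Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *Proc. AISTATS*, 2021.

[13] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, vol. 131, 1973.

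[14] G. Ranade, A. Sahai, "Control capacity," *IEEE Trans. Information Theory*, vol. 65, 2019.

[15] M. Ohtsuka, "On various definitions of capacity and related notions," *Nagoya Mathematical Journal*, vol. 30, 1967.

[16] C. Clark, R. S. Laugesen, "Riesz capacity: Monotonicity, continuity, diameter and volume," arXiv:2406.10781, 2024.

[17] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.

[18] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. American Mathematical Society*, vol. 17, 1966.
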